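# Approximate disjoint factors as hypergraph cuts: a polylogarithmic sandwich between Hellinger distance and mutual information

Claude

*Autonomous unpublished manuscript*

**Résumé**

*Pour toute loi $p$ sur $n$ variables à valeurs finies, nous montrons qu'il existe un hypergraphe pondéré à $O(n\log n)$ hyperarêtes qui décrit toutes ses factorisations approchées. Le poids de chaque coupe est au moins le carré de la distance de Hellinger entre $p$ et le produit des deux marginales, et au plus $O(\log^{11}n)$ fois l'information mutuelle. Il s'agit d'un résultat d'existence.*

**Mots Clefs**

Factorisation approchée, hypergraphes, information mutuelle.

**Abstract**

*The exact disjoint factors of a distribution $p$ can be read off the connected components of a graph. We show that its approximate factors can be read off the cuts of a hypergraph. For every distribution of $n$ finite-valued variables there exists a weighted hypergraph with $O(n\log n)$ hyperedges in which the weight of each cut is at least the squared Hellinger distance from $p$ to the product of the two marginals, and at most $O(\log^{11}n)$ times their mutual information. The result extends to partitions with any number of blocks. The loss must be polynomial in $n$ if only graphs are allowed, or if both bounds use mutual information. We prove existence only, and give no efficient construction.*

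**Keywords**

Probabilistic graphical models, approximate independence, probability distribution factorization, hypergraph cuts.

## 1 Introduction

A graphical model is useful because one small combinatorial object answers exponentially many questions about independence. The most basic such question is whether a set of variables $S\subseteq V$ is a *disjoint factor*, that is, whether

$$p(v)=p(v_S)\,p(v_{V\setminus S}).$$

Gasse and Aussem [8] showed that, for any $p$, the disjoint factors are the unions of connected components of a graph found with $O(n^2)$ conditional independence tests. In applications, however, exact factors rarely exist. Sum-product network learning, for instance, looks for *approximately* independent subsets [9]. Connected components say nothing about these, since a single weak dependence merges two of them.

The problem considered here is whether a small combinatorial object also describes all the approximate factorizations of an arbitrary distribution. Let $I(S)$ be the mutual information between $S$ and its complement, and $D(S)$ the squared Hellinger distance from $p$ to the product of the two marginals. One always has $D(S)\le I(S)$. We prove that, for finite-valued variables, a hypergraph cut function fits between them:

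$$D(S)\ \le\ \mathrm{cut}_\nu(S)\ \le\ O(\log^{11}n)\,I(S)\qquad\text{for all }S\subseteq V. \tag{1}$$

Thus every light cut is an approximate factorization, and every set whose mutual information is well below $\log^{-11}n$ is a light cut. The constant depends neither on $p$ nor on the ranges of the variables. No positivity, Intersection or Composition assumption is made. The best earlier bound we know of has $n-1$ in place of the polylogarithm. It follows from the approximation of symmetric submodular functions by graph cuts [5].

Section 2 fixes the notation. Section 3 explains why graphs, or mutual information alone, cannot give (1), and expresses $D$ as a parity probability. Section 4 builds the hypergraph in three stages and derives consequences. Section 5 discusses related work and open questions.

## 2 Basic concepts

We consider $n\ge2$ random variables, identified with the elements of a set $V$. They are finite-valued, except in Corollary 7. Given $S\subseteq V$ we write $T=V\setminus S$, and $p_S$ for the marginal of $p$ on $S$. The notation $a\lesssim b$ means $a\le Kb$ for an absolute constant $K$.

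### 2.1 Approximate disjoint factorization

**Def. 1.** *Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. For $S\subseteq V$, put*

$$D(S)=H^2(p,\,p_S\otimes p_T),\qquad I(S)=\mathrm{KL}(p\,\|\,p_S\otimes p_T).$$

Both quantities vanish exactly on disjoint factors. Recall that $H$ is a metric, that it does not increase under maps, and that $\mathrm{TV}^2\le H^2\le \mathrm{KL}$.

**Def. 2.** *A weighted hypergraph $\nu$ gives a weight $\nu(E)\ge0$ to each $E\subseteq V$. Its hyperedges are the sets of positive weight. A set $S$ splits $E$ if $E$ meets both $S$ and $T$, and $\mathrm{cut}_\nu(S)$ is the total weight of the sets split by $S$.*

### 2.2 Trees and sequential likelihoods

A *tree* is a rooted binary tree whose leaves are the variables. We identify a node $c$ with its set of leaves, and call its left and right children $A$ and $B$. The leaves are ordered from left to right, so every node is an interval. We write $V_{<c}$ for the variables preceding $c$, and

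$$J_c=I(A;B\mid V_{<c}).$$

We will compare laws of a binary vector $y$ indexed by variables, and we identify $y$ with the set of its ones. Such a law $P$ is given by its kernels $P_v(y_v\mid y_{<v})$. On prefixes of probability zero the kernel is uniform, unless the law is defined through its kernels. A law written as a product uses the kernels of its factors.

For an interval $U$, put $P[U]=\prod_{v\in U}P_v(y_v\mid y_{<v})$. Positions on which $P$ is not defined contribute a factor $1$.

**Def. 3.** *For an interval $c$ and a vector $y$,*

$$\Delta_c(P,Q)=\max_{U\subseteq c}\big|\ln P[U]-\ln Q[U]\big|,$$

*where $U$ ranges over intervals. The difference counts as $0$ if both products vanish, and as $\infty$ if exactly one does.*

For each $y$, the quantity $\Delta_c$ is symmetric, satisfies the triangle inequality, and increases with $c$.

## 3 Problem analysis

The proofs of all lemmas, theorems and corollaries are given in the Appendix.

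### 3.1 Algebraic structure of approximate factors

Disjoint factors are closed under union and intersection [8, Thm. 1]. We need the following quantitative counterpart.

**Lem. 1.** *(i) For any ordering of $V$ and any family of disjoint intervals $c$,*

$$\sum_c I(c\cap S;\,c\cap T\mid V_{<c})\le I(S).$$

*(ii) If $S$ is a union of cells of the partition generated by $S_1,\dots,S_t$, then $I(S)\le2\sum_jI(S_j)$.*

### 3.2 Limits of a graphical characterization

Our first example shows that pairwise edges do not suffice.

**Ex. 1.** *Let all variables equal one fair bit. Every nontrivial $S$ has $D(S)=2-\sqrt2$ and $I(S)=\ln2$. In a graph whose cuts dominate $D$, all degrees are at least $2-\sqrt2$. A uniformly random cut then has expected weight at least $(2-\sqrt2)n/4$, so graphs lose a factor $\Omega(n)$. The single hyperedge $V$ loses only a constant.*

The second shows that $D$ cannot be replaced by $I$ on the left of (1). A bound of this kind is known for general symmetric submodular functions [1].

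**Ex. 2.** *Let $q\ge5$ be prime and $k=\lfloor\sqrt q\rfloor$. The $n=q^2$ variables are the values on $\mathbb F_q^2$ of a uniformly random polynomial of degree less than $k$ in each argument. A line has $I\le(2k-1)\ln q$. A $k\times k$ grid has $I=k^2\ln q$, because both the grid and its complement determine the polynomial.*

*Fix $E$ with $|E|\ge2$, and put $\lambda=|E|/q$. A random grid meets $E$ with probability at most $\min(1,\lambda)$. A random non-vertical line contains each point with probability $1/q$, and each pair with probability at most $1/q^2$. By the second moment method, it splits $E$ with probability at least*

$$\frac{\lambda}{1+\lambda}-\frac1{q^2}\ \ge\ \frac{\min(1,\lambda)}4 .$$

*So in any hypergraph the average cut of a grid is at most four times that of a line. Hence $I\le\mathrm{cut}_\nu\le\Lambda I$ forces $\Lambda\ge k/8=\Omega(n^{1/4})$.*

### 3.3 Parity characterization

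Our starting point is the outcome distribution of the product test of Harrow and Montanaro [10], applied to $\sqrt p$. It is also used in [3].

**Def. 4.** *Let $\pi$ be a distribution on the variables of $c\subseteq V$, and let $\xi(x,x')=\sqrt{\pi(x)\pi(x')}$. Let $\sigma_v$ be the operator that exchanges $x_v$ and $x'_v$. The swap law of $\pi$ is the law on $\{0,1\}^c$ given by*

$$\mu[\pi](y)=\Big\|\prod_{v\in c}\frac{1+(-1)^{y_v}\sigma_v}{2}\,\xi\Big\|_2^2 .$$

**Lem. 2.** *(i) A swap law is supported on sets of even size, and $\mu[\pi\otimes\pi']=\mu[\pi]\otimes\mu[\pi']$.*

*(ii) For $\pi,\pi'$ on the same variables, $H^2(\mu[\pi],\mu[\pi'])\le2H^2(\pi,\pi')$.*

*(iii) If $y\sim\mu[p]$, then $D(S)/36\le\Pr[\,|y\cap S|\text{ is odd}\,]\le2D(S)$.*

An even set that meets $S$ in an odd number of elements is split by $S$. Using $y$ itself as a random hyperedge therefore gives the lower bound in (1), up to a constant. It does not give the upper bound: if $S$ is an exact factor with dependence on both sides, then $y$ may have elements on both sides. We must break $y$ into even pieces that respect all approximate factors at once.

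## 4 Generic constructions

### 4.1 Along a fixed tree

We attach a reference law to each node of a tree. A part of $y$ is broken off when it looks like a sample from the reference law of its node.

**Thm. 3.** *Consider a tree of depth at most $L$, and the following experiment, in which $g(c)$ is the depth of $c$ below $C$:*

1: draw $x\sim p$
2: **for all** nodes $c$ **do**
3: $\quad\pi_c\leftarrow$ the law of the variables of $c$ given $V_{<c}=x_{<c}$, and $\mu_c\leftarrow\mu[\pi_c]$
4: **for all** internal nodes $C$ **do**
5: $\quad$ draw $y\sim\mu_C$
6: $\quad E_C\leftarrow\{v\in y:\ \Delta_c(\mu_C,\mu_c)>g(c)/L\text{ for all nodes } c \text{ with } v\in c\subsetneq C\}$

*Put $\nu(E)=36e\sum_C\Pr[E_C=E]$. Then there is a weighted graph $\gamma=\sum_c\gamma_c$, where $\gamma_c$ has its edges inside the internal node $c$ and total weight at most $J_c$, such that for all $S$*

$$D(S)\le\mathrm{cut}_\nu(S)\lesssim L^7\big(I(S)+\mathrm{cut}_\gamma(S)\big).$$

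The lower bound holds for every tree. The price of a poor tree is the term $\mathrm{cut}_\gamma$, which involves only ordinary edges.

### 4.2 Up to an additive error

For any weighting of the cuts, some shallow tree makes $\mathrm{cut}_\gamma$ small on average. The minimax theorem then gives a mixture of trees that is good for every cut.

**Thm. 4.** *Suppose $0<2\tau\le M$ and $I(S)\le M$ for all $S$. Then there is a weighted hypergraph $\nu$ such that for all $S$*

$$D(S)\le\mathrm{cut}_\nu(S)\lesssim\log^{10}(nM/\tau)\,\big(I(S)+\tau\big).$$

### 4.3 For any probability distribution

Applying Theorem 4 at each scale of dependence removes both $\tau$ and $M$. This is our main result.

**Thm. 5.** *For every distribution $p$ of $n\ge2$ finite-valued variables, there is a weighted hypergraph $\nu$ with $O(n\log n)$ hyperedges such that*

$$D(S)\le\mathrm{cut}_\nu(S)\lesssim\log^{11}n\cdot I(S)\qquad\text{for all }S\subseteq V.$$

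In particular, the connected components of $\nu$ are the irreducible disjoint factors of $p$.

The same hypergraph handles any number of blocks. For a partition $\mathcal P$ of $V$, define:

- $D(\mathcal P)$, the least value of $H^2(p,p')$ over distributions $p'$ under which the blocks are mutually independent;
- $I(\mathcal P)=\mathrm{KL}(p\,\|\bigotimes_{F\in\mathcal P}p_F)$;
- $\nu(\mathcal P)$, the weight of the hyperedges that lie in no single block.

**Cor. 6.** *The hypergraph of Theorem 5 satisfies, for every partition $\mathcal P$,*

$$D(\mathcal P)\lesssim\nu(\mathcal P)\lesssim\log^{11}n\cdot I(\mathcal P).$$

*Moreover, there is a random partition $\Pi$ of $V$ such that $\Pr[\Pi\text{ does not refine }\mathcal P]$ obeys the same two bounds for every $\mathcal P$.*

The second statement is a robust form of unique factorization. The finest factorization becomes a random partition, and the approximate factorizations are the partitions that it usually refines.

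For Gaussian vectors, the two sides of (1) match up to the polylogarithm whenever $I(S)\le1$.

**Cor. 7.** *For every non-singular Gaussian vector of dimension $n\ge2$, there is a weighted hypergraph $\nu$ with $O(n\log n)$ hyperedges such that for all $S$*

$$\tfrac13\min\big(1,I(S)\big)\le\mathrm{cut}_\nu(S)\lesssim\log^{11}n\cdot I(S).$$

## 5 Discussion

We showed that one sparse hypergraph describes the approximate factorizations of any finite-valued distribution, up to a polylogarithmic factor and the gap between Hellinger distance and relative entropy. The inequalities in (1) are preserved by averaging. They therefore also hold for conditional distributions $p(y\mid x)$, the setting of multi-label classification, with $D$ and $I$ averaged over $x$.

The closest earlier result we know is due to Bogdanov and Wang [2]. They study *additive* decompositions of a real function under a product measure, where the squared error is exactly a hypergraph cut, by the Efron–Stein decomposition. That argument needs the product measure, which an arbitrary distribution does not provide. Mutual information is symmetric and submodular, so its minimum can be found with an entropy oracle [13]. Such functions are in general polynomially far from hypergraph cuts [1], and Example 2 shows that mutual information is no exception. Theorem 5 says that this obstruction disappears when the lower bound is measured in Hellinger distance.

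Several ingredients are borrowed. Conditioning on all preceding variables comes from [8, Thm. 8], and identity (2) below quantifies the contraction step in its proof. The sequential Hellinger estimates are discrete forms of classical ones [11]. Combining random hierarchical partitions with a minimax argument follows Räcke [14], building on tree embeddings [6]. The capping step is that of Nagamochi and Ibaraki [12]. The random partition in Corollary 6 is reminiscent of the random-cluster representation [7].

Three questions remain open. Our construction uses exact conditional distributions and a minimax argument over all trees, and we do not know how to find $\nu$ efficiently. We do not know whether $I$ can be replaced by $D$ on the right of (1), when $D(S)$ is small. This would matter for distributions in which rare events carry most of the mutual information. Finally, we have not optimized the exponent $11$, and we have no lower bound excluding a constant factor.

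## A Proofs

*Proof of Lemma 1.* Let $A,B,Z$ be disjoint, and write $A_S=A\cap S$, and so on. The chain rule gives

$$I(A_S\cup B_S;\,A_T\cup B_T\mid Z)=I(A_S;A_T\mid Z)+I(B_S;B_T\mid Z\cup A)+\rho, \tag{2}$$

where

$$\rho=I(A_S;B_T\mid Z\cup A_T)+I(B_S;A_T\mid Z\cup A_S).$$

Note that $0\le\rho\le2I(A;B\mid Z)$.

For (i), complete the family to a partition of $V$ into intervals. Peel these off from left to right using (2), dropping $\rho$ each time.

For (ii), split $V$ by $S_1$, split each part by $S_2$, and so on, allowing empty parts. Order the variables accordingly, and apply (2) at each node $c$ with $Z=V_{<c}$. The final cells are not split by $S$, so $I(S)\le2\sum_cI(A;B\mid V_{<c})$. By (i), the nodes of stage $j$ contribute at most $I(S_j)$ to this sum. □

*Proof of Lemma 2.* The $\sigma_v$ are commuting orthogonal involutions. The operators $\Pi_y$ in Definition 4 are therefore orthogonal projections that sum to the identity. Since $\prod_{v\in c}\sigma_v$ fixes $\xi$, we have $\Pi_y\xi=0$ when $|y|$ is odd. The product formula is immediate, and (i) follows.

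For (ii), let $a=\langle\sqrt\pi,\sqrt{\pi'}\rangle$. Then

$$\sum_y\big(\|\Pi_y\xi\|-\|\Pi_y\xi'\|\big)^2\le\|\xi-\xi'\|^2=2-2a^2\le4(1-a)=2H^2(\pi,\pi').$$

For (iii), let $\omega$ be the probability that $|y\cap S|$ is odd. This event is null under $\mu[p_S\otimes p_T]$, so $\omega\le2D(S)$ by (ii).

Conversely, let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix $\sqrt{p(x_S,x_T)}$. Their squares sum to $1$, so

$$1-2\omega=\Big\langle\xi,\prod_{v\in S}\sigma_v\,\xi\Big\rangle=\sum_js_j^4\le s_1 .$$

The matrix is nonnegative, so its top singular vectors can be taken of the form $\sqrt\alpha,\sqrt{\alpha'}$ for two distributions $\alpha,\alpha'$. Then $H^2(p,\alpha\otimes\alpha')=2(1-s_1)\le4\omega$. Both $H(p_S,\alpha)$ and $H(p_T,\alpha')$ are at most $H(p,\alpha\otimes\alpha')$. The triangle inequality gives $D(S)\le9\cdot4\omega$. □

The next lemma collects the sequential estimates used for Theorem 3. For laws $P,Q$ on $\{0,1\}^C$, let $h_v(P,Q)$ be the Hellinger distance between their kernels at $v$, which is a function of $y_{<v}$. Put

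$$t_v(P,Q)=\sum_{y_{<v}}\sqrt{P(y_{<v})Q(y_{<v})}\;h_v^2(P,Q).$$

**Lem. 8.** *(i) $\sum_vt_v(P,Q)=H^2(P,Q)$.*

*(ii) For $0<\delta\le1$, we have $P\big(\Delta_C(P,Q)>\delta\big)\lesssim\delta^{-2}H^2(P,Q)$.*

*Proof of Lemma 8.* When coordinate $v$ is appended to the prefixes, the affinity $\sum\sqrt{PQ}$ decreases by exactly $t_v/2$. Summing gives (i).

Suppose $P(y)>0$ and $\Delta_C(P,Q)>\delta$. Then some prefix $z$ of $y$ has $|\ln P(z)-\ln Q(z)|>\delta/2$. The minimal such prefixes define disjoint events, and each satisfies

$$\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2\ge(1-e^{-\delta/4})^2P(z).$$

The left sides sum to at most $H^2(P,Q)$, which gives (ii). □

*Proof of Theorem 3, lower bound.* Fix $x$, and draw a single $y\sim\mu_V=\mu[p]$. Call a node $c$ a *head* if

$$\Delta_c(\mu_V,\mu_c)\le\mathrm{depth}(c)/L .$$

The root is a head. For any head $c$ we have

$$0<\mu_V[c]\le e\,\mu_c(y_c), \tag{3}$$

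so $y\cap c$ is even by Lemma 2(i). In particular, a leaf that belongs to $y$ is never a head.

Assign each element of $y$ to the lowest head containing it. The group assigned to a head $C$ is $y\cap C$ minus a disjoint union of even sets, so it is even.

If $v$ is in this group and $v\in c\subsetneq C$, then $c$ is not a head. Hence

$$\Delta_c(\mu_C,\mu_c)\ge\Delta_c(\mu_V,\mu_c)-\Delta_C(\mu_V,\mu_C)>g(c)/L .$$

So the group is contained in the set $E_C(y_C)$ computed from $y_C$ by line 6.

If $|y\cap S|$ is odd, some group meets both $S$ and $T$ in an odd number of elements. By Lemma 2(iii), and by (3) applied conditionally on $y_{<C}$,

$$\frac{D(S)}{36}\le\sum_C\Pr[\,C\text{ is a head and }S\text{ splits }E_C(y_C)\,]\le e\sum_C\mu_C(S\text{ splits }E_C).$$

Averaging over $x$ gives $D(S)\le\mathrm{cut}_\nu(S)$. □

*Proof of Theorem 3, upper bound.* In Steps 1 to 3 we fix $x$, $S$ and an internal node $C$. The letter $c$ ranges over the nodes contained in $C$, and $y\in\{0,1\}^C$. Every definition made for $S$ is also made for $T$.

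*Step 1: passing to product laws.* Let $\pi_c^S$ be the marginal of $\pi_c$ on $c\cap S$. Put

$$\mu_c^S=\mu[\pi_c^S],\qquad\mu'_c=\mu_c^S\otimes\mu_c^T .$$

Let $I_c$ be the mutual information between $c\cap S$ and $c\cap T$ under $\pi_c$. Lemma 2 gives $H^2(\mu_c,\mu'_c)\le2I_c$.

We write $\Pr$ for $\mu'_C$, under which $y_S$ and $y_T$ are independent. Every event $\mathcal E$ satisfies

$$\mu_C(\mathcal E)\le2\Pr[\mathcal E]+2H^2(\mu_C,\mu'_C),$$

so it suffices to work under $\Pr$.

Put $\delta=1/(4L)$. Call $c$ *$S$-calm* if $\Delta_c(\mu_C^S,\mu_c^S)\le g(c)\delta$. This event depends only on $y_S$, and $C$ itself is always $S$-calm. Let $G$ be the event that both of the following hold:

- $\Delta_C(\mu_C,\mu'_C)\le\delta$;
- for every $c\subsetneq C$ and every initial segment $U$ of $c$, if $\Delta_U(\mu'_C,\mu'_c)\le1$ then $\Delta_U(\mu_c,\mu'_c)\le\delta$.

Suppose the second condition fails at $c$, and take the shortest offending segment. Given $y_{<c}$, its probability under $\mu'_C$ is at most $e$ times its probability under $\mu'_c$. So this failure has probability at most $e\,\mu'_c\big(\Delta_c(\mu_c,\mu'_c)>\delta\big)$. By Lemma 8(ii),

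$$\Pr[\text{not }G]\lesssim L^2\sum_cI_c . \tag{4}$$

On $G$, a node $c\subsetneq C$ that is both $S$-calm and $T$-calm satisfies

$$\Delta_c(\mu_C,\mu_c)\le\delta+2g(c)\delta+\delta\le g(c)/L .$$

Such a node contains no element of $E_C$.

*Step 2: triggers.* For an internal node $c$ with children $A,B$, put

$$\varepsilon_c^S=H^2(\pi_c^S,\ \pi_A^S\otimes\pi_B^S).$$

Say that there is an *$S$-onset* at $c$ if $c$ is $S$-calm and one of its children is not. By the triangle inequality, this implies

$$\Delta_c(\mu_c^S,\mu_A^S\otimes\mu_B^S)>\delta .$$

When $c$ is $S$-calm we have $\mu_C^S[c]\le e\,\mu_c^S[c]$. Lemmas 2 and 8(ii) therefore bound the probability of an $S$-onset at $c$ by $O(L^2\varepsilon_c^S)$.

Call $c$ *$S$-heavy* if this probability exceeds $1/(4L)$. Call $c$ an *$S$-trigger* if it is $S$-heavy or has an $S$-onset. The probability $f_c^S$ of being an $S$-trigger satisfies

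$$f_c^S\lesssim L^3\varepsilon_c^S . \tag{5}$$

Let $\mathcal L^S$ be the set of internal nodes $c\subsetneq C$ with no $S$-heavy proper ancestor in $C$. A node that is not $S$-calm has an $S$-onset at a proper ancestor. So every $c\in\mathcal L^S$ is $S$-calm with probability at least $3/4$.

Suppose that $G$ holds and $v\in E_C\cap S$. The leaf $v$ is not $S$-calm, because its swap law gives probability $0$ to $y_v=1$. Hence the path from $C$ to $v$ contains an $S$-trigger. Let $c$ be the first one. There is no $S$-onset above it, so $c$ is $S$-calm. Either $c=C$, or $c\in\mathcal L^S$ and, by Step 1, $c$ is not $T$-calm.

The same holds with $S$ and $T$ exchanged. By independence,

$$\Pr[S\text{ splits }E_C]\le\Pr[\text{not }G]+f_C^Sf_C^T+u^S+u^T, \tag{6}$$

where $u^S$ is the probability that some $c\in\mathcal L^S$ is an $S$-trigger and is not $T$-calm.

Let $G^T$ be the event $\Pr[\text{not }G\mid y_T]\le1/4$. It depends only on $y_T$, and by Markov's inequality it fails with probability at most $4\Pr[\text{not }G]$. Independence gives

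$$u^S\le4\Pr[\text{not }G]+\sum_{c\in\mathcal L^S}f_c^S\,\Pr[G^T,\ c\text{ not }T\text{-calm}].$$

Given any $y_T$ in $G^T$, the probability that $G$ holds and $c\in\mathcal L^S$ is $S$-calm is at least $1/2$. Therefore

$$u^S\le4\Pr[\text{not }G]+2\sum_{c\in\mathcal L^S}f_c^S\,a_c, \tag{7}$$

where

$$a_c=\Pr[G,\ c\text{ is }S\text{-calm},\ c\text{ is not }T\text{-calm}].$$

*Step 3: locating the loss of calm.* Fix $c\subsetneq C$. Let $R$ be the law with the kernels of $\mu_c$ on $c$ and those of $\mu_C$ elsewhere. Put $m_{C,c}(v)=t_v(\mu_C,R)$. This measure is supported on $c$ and has total mass at most $2$. Crucially, it does not depend on $S$. We claim that

$$a_c\lesssim L^2\Big(m_{C,c}(T)+I_c+\sum_{v\in c}t_v(\mu_C,\mu'_C)\Big). \tag{8}$$

For $v\in c$, let $U$ be the part of $c$ before $v$. Let $N_v$ be the event that all of the following hold:

- $\Delta(\mu_C,\mu'_C)\le\delta$ on the part of $C$ before $v$;
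- $\Delta_U(\mu_C^S,\mu_c^S)\le g(c)\delta$ and $\Delta_U(\mu_C^T,\mu_c^T)\le g(c)\delta$;
- $\Delta_U(\mu_c,\mu'_c)\le\delta$.

The event $N_v$ depends only on $y_{<v}$, and it implies $N_{v'}$ for all earlier $v'\in c$. Let $Q$ have the kernels of $\mu'_C$, except at positions $v\in c\cap T$ where $N_v$ holds. At those positions it has the kernel of $\mu'_c$.

Consider an outcome counted by $a_c$. Let $v$ be the first position such that $\Delta_{U\cup\{v\}}(\mu_C^T,\mu_c^T)>g(c)\delta$. Then $v\in T$. Also $N_v$ holds, its last condition following from $G$. So $Q$ uses the kernels of $\mu_c^T$ on $(U\cup\{v\})\cap T$, and $\Delta_C(\mu'_C,Q)>\delta$. By Lemma 8,

$$a_c\lesssim L^2\sum_{v\in c\cap T}t_v(\mu'_C,Q).$$

Only prefixes in $N_v$ contribute to $t_v(\mu'_C,Q)$. On such a prefix, the following numbers are within constant factors of one another:

$$\mu'_C(y_{<v}),\quad Q(y_{<v}),\quad\mu_C(y_{<v}),\quad R(y_{<v}),\quad\mu'_C(y_{<c})\,\mu_c[U],\quad\mu'_C(y_{<c})\,\mu'_c[U].$$

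Moreover,

$$h_v^2(\mu'_C,\mu'_c)\le3\big(h_v^2(\mu'_C,\mu_C)+h_v^2(\mu_C,\mu_c)+h_v^2(\mu_c,\mu'_c)\big).$$

It follows that

$$t_v(\mu'_C,Q)\lesssim t_v(\mu_C,\mu'_C)+m_{C,c}(v)+t_v(\mu_c,\mu'_c).$$

Summing over $v\in c\cap T$ proves (8).

Let $m_{C,C}$ be the unit mass at the first variable of $C$, so that

$$f_C^Sf_C^T\le f_C^S\,m_{C,C}(T)+f_C^T\,m_{C,C}(S).$$

Each $v$ lies in at most $L$ nodes $c\subsetneq C$, and $\sum_vt_v(\mu_C,\mu'_C)\le2I_C$. We now combine (4)–(8), using $f_c^S\le1$ on the last two terms of (8). This gives

$$\mu_C(S\text{ splits }E_C)\lesssim L^3\sum_cI_c+L^5\sum_{c\text{ internal}}\big(\varepsilon_c^S\,m_{C,c}(T)+\varepsilon_c^T\,m_{C,c}(S)\big). \tag{9}$$

*Step 4: averaging over $x$.* Condition on $x_{<c}$. This determines $\pi_c$, $I_c$ and every $m_{C,c}$. In the next three displays, information is computed under $\pi_c$.

The law $\pi_A$ is the marginal of $\pi_c$ on $A$. The law $\pi_B$ is its conditional given $x_A$, where $x_A\sim\pi_A$. Insert the product of the marginals of $\pi_c$ on $A_S$ and $B_S$, and use $H^2\le\mathrm{KL}$. We obtain

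$$\mathbb E[\varepsilon_c^S\mid x_{<c}]\le2I(A_S;B_S)+2I(A;B_S)\le4I(A;B_S).$$

For $v\in B$, put $w_c(v)=I(A;v\mid B_{<v})$. This measure does not depend on $S$, and its expected total mass is $J_c$. For $v\in B_S$, the chain rule gives

$$I(A;v\mid B_{S,<v})\le w_c(v)+I(B_T;v\mid B_{S,<v}).$$

Summing over $v\in B_S$,

$$I(A;B_S)\le w_c(S)+I(B_S;B_T)\le w_c(S)+I_c .$$

Define $\gamma_c$ by placing, for each ordered pair of distinct $u,v\in c$, the weight

$$\frac1{2(L+1)}\sum_{C\supseteq c}\mathbb E\big[m_{C,c}(u)\,w_c(v)\big]$$

on the edge $\{u,v\}$. Its total weight is at most $J_c$.

Lemma 1(i), applied at each depth, gives $\sum_c\mathbb E I_c\le(L+1)I(S)$, where the sum is over all nodes of the tree. Take expectations in (9) and sum over $C$. Each $c$ lies in at most $L+1$ nodes $C$, so

$$\mathrm{cut}_\nu(S)\lesssim L^7I(S)+L^6\,\mathrm{cut}_\gamma(S).\qquad\square$$

*Proof of Theorem 4.* Let $r=\lceil\log_2(M/\tau)\rceil$. Let $\beta$ be any nonnegative weighting of the sets $S$ with $\sum_S\beta(S)(I(S)+\tau)=1$. There are finitely many trees, and the bound $D\le\mathrm{cut}_\nu$ is preserved by mixtures. By the minimax theorem and Theorem 3, it suffices to find a tree of depth $O(\log(nM/\tau))$ with

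$$\sum_cJ_c\,\mathrm{diam}(c)\lesssim\log^3(nM/\tau). \tag{10}$$

Here $\mathrm{diam}(c)$ is the largest $\beta$-weight of the sets separating two given variables of $c$. Indeed, the left side of (10) bounds $\sum_S\beta(S)\,\mathrm{cut}_\gamma(S)$.

Let each set $S$ arrive according to an independent Poisson process of rate $\beta(S)$, and put $t_k=2^k\tau$. For $1\le k\le r$, let $\mathcal P_k$ be the partition generated by the sets that arrive by time $t_k$, and let $Z_k$ be the sum of their values of $I$. Let $\mathcal P_0=\{V\}$, and let $\mathcal P_{r+1}$ consist of singletons.

Put $\lambda=\ln(4n^2r)$. A pair separated with $\beta$-weight above $\lambda/t_k$ remains together in $\mathcal P_k$ with probability at most $e^{-\lambda}$. Also $\mathbb E Z_k\le t_k$, and the total weight of $\beta$ is at most $1/t_0$. By a union bound and Markov's inequality, some outcome satisfies

$$\mathrm{diam}(F)\le\lambda/t_k\quad(F\in\mathcal P_k,\ 0\le k\le r),\qquad\sum_{k=1}^rZ_k/t_k\le2r .$$

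Fix such an outcome. Divide each cell $F\in\mathcal P_k$ into its cells $F'\in\mathcal P_{k+1}$ by a binary tree in which $F'$ has depth at most $\lceil\log_2(|F|/|F'|)\rceil$. Kraft's inequality allows this. Together these trees form a tree on $V$ of depth at most $\log_2n+r+1$.

For each $k$, the internal nodes just created form at most $\lceil\log_2n\rceil$ layers of disjoint intervals. Let $W$ be the union of the left children in one layer. By Lemma 1(i), the $J_c$ of this layer sum to at most $I(W)$.

The set $W$ is a union of cells of $\mathcal P_{k+1}$. For $k<r$, Lemma 1(ii) gives $I(W)\le2Z_{k+1}$. For $k=r$, we have $I(W)\le M\le t_r$. The left side of (10) is thus at most

$$\lceil\log_2n\rceil\,\lambda\Big(1+4\sum_{k=1}^rZ_k/t_k\Big)\lesssim\lambda\,r\log n .\qquad\square$$

*Proof of Theorem 5.* For $\theta>0$, let $\mathcal Q_\theta$ be the partition generated by all sets $S$ with $I(S)\le\theta$. Fewer than $n$ of these sets suffice to generate it. By Lemma 1(ii), every union of its cells has $I\le2n\theta$.

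Let $N=Kn^4$. Let $\Lambda\lesssim\log^{10}(nN)$ be the factor given by Theorem 4 for at most $n$ variables and $M/\tau=2nN^2$. Choose the absolute constant $K$ large enough that $N\ge32n^3\Lambda$. For each $\theta=2^k$ with $k\in\mathbb Z$, build a hypergraph $\nu_\theta$ in three steps.

*Contraction.* Treat each cell of $\mathcal Q_{N\theta}$ as one variable, and apply Theorem 4 with $M=2nN\theta$ and $\tau=\theta/N$. If there is only one cell, take the empty hypergraph. Regard each hyperedge as the union of its cells.

*Deletion.* Delete the hyperedges that meet two cells of $\mathcal Q_\tau$. Each of them is split by one of fewer than $n$ sets with $I\le\tau$. The deleted weight is therefore at most $2n\Lambda\tau$.

*Capping.* Start with a budget $\theta$ and an empty $\nu_\theta$. Choose at most $n-1$ of the remaining hyperedges with the same connected components as all of them. Move an equal weight from each of these to $\nu_\theta$, namely the smaller of the budget and their least weight. Reduce the budget by that amount. Repeat until the budget is spent or no hyperedge with two elements remains.

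The total weight of $\nu_\theta$ is at most $n\theta$. As long as $S$ splits a remaining hyperedge, it splits a chosen one. So each cut of $\nu_\theta$ is at least the smaller of $\theta$ and its value before capping.

For any $S$, the construction gives

$$\mathrm{cut}_{\nu_\theta}(S)\le\begin{cases}0&\text{if }I(S)\le\theta/N,\\ 2\Lambda I(S)&\text{if }\theta/N<I(S)\le N\theta,\\ n\theta&\text{if }I(S)>N\theta.\end{cases}$$

The middle case occurs for $O(\log n)$ values of $\theta$, and the last case gives a geometric sum. Hence

$$\sum_\theta\mathrm{cut}_{\nu_\theta}(S)\lesssim\log^{11}n\cdot I(S).$$

Now let $I(S)>0$, and take $\theta$ with $\theta/2<I(S)\le\theta$. Since $D(S)\le\theta$,

$$\mathrm{cut}_{\nu_\theta}(S)\ge D(S)-\frac{2n\Lambda\theta}N\ge D(S)-\frac{I(S)}{8n^2}.$$

To repair this deficit, let $\nu'$ give weight $\theta/n$ to each non-singleton cell of $\mathcal Q_\theta$, summed over all $\theta=2^k$. Only scales $\theta<I(S)$ contribute to the cut of $S$, so $\mathrm{cut}_{\nu'}(S)\le2I(S)$.

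Take $\theta$ with $I(S)/(8n)\le\theta<I(S)/(4n)$. Then $S$ cannot be a union of cells of $\mathcal Q_\theta$, so $\mathrm{cut}_{\nu'}(S)\ge I(S)/(8n^2)$. Thus $\nu'+\sum_\theta\nu_\theta$ satisfies both inequalities of the theorem. When $I(S)=0$, we have $D(S)=0$ and the cut is zero as well.

Finally, Chen, Khanna and Nagda [4] proved that every weighted hypergraph on $n$ vertices has a reweighted subhypergraph with $O(\epsilon^{-2}n\log n)$ hyperedges that preserves all cuts within a factor $1\pm\epsilon$. Apply this with $\epsilon=1/2$, and double the weights. □

*Proof of Corollary 6.* Let $S$ be a uniformly random union of blocks of $\mathcal P$. Then

$$\nu(\mathcal P)/2\le\mathbb E\,\mathrm{cut}_\nu(S)\le\nu(\mathcal P).$$

Since $I(S)\le I(\mathcal P)$, the upper bound follows.

For the lower bound we use the product test theorem [10], which states the following. Let $\psi$ be a unit vector in a finite tensor product, and let $1-\epsilon$ be its largest squared overlap with a product of unit vectors. Average over all sets $S$ of tensor factors the quantity $\langle\psi\otimes\psi,\ \sigma_S(\psi\otimes\psi)\rangle$, where $\sigma_S$ exchanges the two copies of the factors in $S$. This average is $1-\Theta(\epsilon)$.

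Take $\psi=\sqrt p$, with one tensor factor per block. By Lemma 2(iii), the average is at least $1-4\,\mathbb E D(S)$. So $\epsilon\lesssim\mathbb E D(S)\le\nu(\mathcal P)$. Replacing the best product vector by its entrywise absolute value does not decrease the overlap. Hence

$$D(\mathcal P)\le2\big(1-\sqrt{1-\epsilon}\big)\le2\epsilon .$$

For the second statement, keep each hyperedge $E$ independently with probability $1-e^{-\nu(E)}$, and let $\Pi$ be the partition into connected components. The probability that $\Pi$ does not refine $\mathcal P$ is $1-e^{-\nu(\mathcal P)}$. This lies between $\min(1,\nu(\mathcal P))/2$ and $\nu(\mathcal P)$, and $D(\mathcal P)\le2$. □

*Proof of Corollary 7.* Quantize each variable by nested finite partitions that generate the Borel sets, and apply Theorem 5 to each quantization. The mutual informations are at most the finite numbers $I(S)$, so the weights of all hyperedges with at least two elements stay bounded. The quantized Hellinger distances converge to $D(S)$. A subsequence with a fixed set of hyperedges and convergent weights therefore gives (1) for the Gaussian vector.

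Let $\rho_j$ be the canonical correlations between $S$ and $T$. Then $I(S)=-\frac12\sum_j\ln(1-\rho_j^2)$. Using $1-\rho^2/4\ge(1-\rho^2)^{1/4}$, we get

$$1-\frac{D(S)}2=\prod_j\frac{(1-\rho_j^2)^{1/4}}{(1-\rho_j^2/4)^{1/2}}\le\prod_j(1-\rho_j^2)^{1/8}=e^{-I(S)/4}.$$

Hence $D(S)\ge2\big(1-e^{-I(S)/4}\big)\ge\frac13\min\big(1,I(S)\big)$. □
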